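# OPTIMAL POLL SETS FOR DERIVATIVE-FREE INEXACT RESTORATION WITH A UNIFORM ANGLE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free inexact restoration method of Bueno, Friedlander, Martínez, and Sobral applies generating set search to tangent cones that move with the Jacobian of the constraints. Its theory needs poll directions whose cosine measure is bounded away from zero uniformly over these cones. The worst-case number of directions that this requires is determined exactly, for feasible directions chosen without using objective values. For pointed cones with $p$ inequalities it is $\mathrm{Fib}_{p+3}-2$, where $\mathrm{Fib}_i$ is the $i$th Fibonacci number. The worst case already occurs for linearly independent constraints, when the cone has only $p$ extreme rays. For pointed cones, $C_\eta(\varphi+\eta)^p$ directions, where $\varphi$ is the golden ratio, give a lower bound on the cosine measure that depends only on $\eta>0$. Finally, if the directions depend only on the cone and number fewer than $(\mathrm{Fib}_{p+3}-2)/p$, there are a problem and admissible restoration steps for which the method converges to a non-KKT point that satisfies the Mangasarian–Fromovitz condition.

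**Key words.** inexact restoration, derivative-free optimization, generating set search, cosine measure, polyhedral cones

**AMS subject classifications.** 65K05, 90C56, 52B05

## 1. Introduction.

We are concerned with the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\in\Omega, \tag{1.1}$$

where $h:\mathbb R^n\to\mathbb R^m$ has computable derivatives, $\Omega$ is a polytope, and only values of $f$ can be obtained. The inexact restoration (IR) method of [4] alternates two phases. The first produces a more feasible point $y$. The second minimizes $\tilde f(x)=f(x)+\mu\|x-y\|^2$ under the linearized constraints, by means of the generating set search (GSS) of Kolda, Lewis, and Torczon [13].

If $a_1,\dots,a_p$ are the outer normals of the almost active constraints of $\Omega$, GSS works with the cone

$$K=\{d\in\mathbb R^n \mid \nabla h(y)^Td=0,\ a_i^Td\le 0,\ i=1,\dots,p\}. \tag{1.2}$$

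A *poll set* for $K$ is a finite set $G\subset K$ of unit vectors. Its *cosine measure* is

$$\kappa(G,K)=\inf_{v:\,P_Kv\ne0}\ \max_{g\in G}\frac{v^Tg}{\|P_Kv\|}.$$

Suppose that $\nabla\tilde f$ has Lipschitz constant $L_g$ and that $\tilde f(x+tg)\ge \tilde f(x)-\alpha t^2$ for all $g\in G$. Then Taylor's formula gives

$$\|P_K(-\nabla \tilde f(x))\|\le \frac{\alpha+L_g/2}{\kappa(G,K)}\,t. \tag{1.3}$$

This is how an unsuccessful poll certifies approximate stationarity.

A fixed polyhedron has finitely many cones, so a positive lower bound on $\kappa$ comes for free in [13]. In IR the cone varies with $y$. The directions in [4] are required to satisfy a minimum angle condition, and the boundedness of the constants in the stationarity estimate [4, (4.18)] rests on that requirement. We ask whether it can always be met, and with how many directions.

The usual generators do not meet it. Take $h(w_1,w_2,z,\tau)=(w_1-w_2-\tau z,\ \tau)$ with bounds $w\ge0$, and let $f=-w_1-w_2$. At $y=(0,0,0,\tau)$, $\tau>0$, the active gradients are linearly independent, and $K$ is generated by $(\tau,0,1,0)$ and $(0,\tau,-1,0)$. Along these two rays $f$ decreases at a rate below $\tau$. Along their sum it decreases at the rate $\sqrt2$. Thus a third direction is needed as $\tau\to0$.

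We prove that, for pointed cones with $p=1,2,3,4,5,\dots$ inequalities, the numbers of directions needed in the worst case are

$$1,\ 3,\ 6,\ 11,\ 19,\ \dots,\ \mathrm{Fib}_{p+3}-2,\ \dots.$$

For example, cones with 20 extreme rays may require 28655 directions. When $\Omega$ is a box and the Jacobian has full rank, we obtain the exact number for every $n$, $m$, and $p$.

Lewis and Torczon [15] gave explicit generators, at most $2n$ in number, for linearly independent constraints. Their quality depends on the conditioning of the normals. Dependent constraints may produce exponentially many extreme rays, and methods for that case are found in [1, 14]. Gratton, Royer, Vicente, and Zhang [10] analyzed deterministic and random polling, with explicit cosine measures for bounds alone and for linear equalities alone. For $K=\mathbb R^n$, the balance between the size of $G$ and its cosine measure was studied in [6]. A recent survey is [7]. We know of no earlier determination of the number of directions needed for a cosine measure independent of the constraint matrix. The results below show that linear independence, usually regarded as the easy case, does not reduce this number.

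Section 2 collects the tools. Section 3 constructs the poll sets, and section 4 shows that their size is optimal. Section 5 obtains a cosine measure independent of the dimension. Section 6 returns to the IR method, and section 7 contains final remarks.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $P_K$ is the projection onto $K$.

An *extreme direction* is a unit vector on an extreme ray. A cone is *simplicial* if it is generated by linearly independent vectors.

We write $[p]=\{1,\dots,p\}$, and $\mathbf 1_S\in\mathbb R^p$ is the indicator vector of $S\subseteq[p]$.

We set $\mathrm{Fib}_1=\mathrm{Fib}_2=1$ and $\varphi=(1+\sqrt5)/2$.

## 2. Preliminary background.

Lower bounds on the cosine measure can be obtained from decompositions without much cancellation.

**LEMMA 2.1.** *Assume that every $x\in K$ can be written as $x=\sum_{g\in G}t_gg$ with $t_g\ge0$ and $\sum t_g\le\Gamma\|x\|$. Then $\kappa(G,K)\ge1/\Gamma$.*

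*Proof.* For $x=P_Kv\neq0$ we have $\|x\|^2=v^Tx\le\Gamma\|x\|\max_{g\in G}v^Tg$. ∎

Let $L=K\cap(-K)$ be the lineality space of $K$. We call $K_0=K\cap L^\perp$ the *pointed part* of $K$. Since $\|P_Kv\|^2=\|P_Lv\|^2+\|P_{K_0}v\|^2$, a poll set for $K_0$ with cosine measure $\kappa_0>0$, together with an orthonormal basis of $L$ and its negatives, is a poll set $G$ for $K$ with

$$\kappa(G,K)\ge(\dim L+\kappa_0^{-2})^{-1/2}. \tag{2.1}$$

Accordingly, we count only the directions outside $L$.

A nonempty set $S=\{i_1<\dots<i_s\}\subseteq[p]$ is *alternating* if consecutive elements have opposite parity. Let $a(p,s)$ be the number of such sets of size $s$. The following counts are classical:

$$a(p,s)=\binom{\lfloor (p+s)/2\rfloor}{s}+\binom{\lfloor (p+s-1)/2\rfloor}{s},\qquad \sum_{s=1}^p a(p,s)=\mathrm{Fib}_{p+3}-2. \tag{2.2}$$

For the first, replace $i_l$ by $(i_l+l)/2$ when $i_1$ is odd and by $(i_l+l-1)/2$ when $i_1$ is even. For the second, the number $b_i$ of alternating sets with largest element $i$ satisfies $b_i=1+b_{i-1}+b_{i-3}+\cdots$, whence $b_i=\mathrm{Fib}_{i+1}$.

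McMullen's upper bound theorem [16] says that, among polytopes of dimension $D$ with $p$ facets, the dual of the cyclic polytope has the most faces of each dimension. That polytope is simple and has $a(p,p-D)$ vertices [8].

**LEMMA 2.2.** *Let $C$ be a pointed cone defined by $p$ homogeneous linear inequalities in a space of dimension $j\ge1$. Then $C$ has at most $a(p,p-j+1)$ extreme rays and at most $\mathrm{Fib}_{p+3}\binom p{t-1}$ faces of dimension $t\ge 1$.*

*Proof.* Let $C\ne\{0\}$ have dimension $j'$ and $p'$ facets. At least $j-j'$ of the inequalities hold as equalities on $C$. Hence $s'=p'-j'+1$ does not exceed $s=p-j+1$.

Apply the upper bound theorem to a bounded cross section of $C$. It gives at most $a(p',s')$ rays and, by simplicity of the extremal polytope, at most $a(p',s')\binom{j'-1}{t-1}$ faces of dimension $t$. Appending the next $s-s'$ integers to an alternating set shows that $a(p',s')\le a(p'+s-s',s)\le a(p,s)$. ∎

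The *statistical dimension* of a nonzero closed convex cone $F\subseteq\mathbb R^k$ is $\operatorname{sd}(F)=\mathbb E\|P_F\xi\|^2$, where $\xi$ is a standard Gaussian vector. Two facts about it will be used in section 5.

First, if $R$ is an $l\times k$ standard Gaussian matrix, Gordon's inequalities [9, 5] give

$$\mathbb E\min_{y\in F,\ \|y\|=1}\|Ry\|\ge\sqrt{l-1}-\sqrt{\operatorname{sd}(F)},\qquad \mathbb E\|R\|\le\sqrt l+\sqrt k. \tag{2.3}$$

Second, if $E$ is a uniformly random subspace of $\mathbb R^k$ of given dimension, then by [2, Theorem I],

$$\operatorname{sd}(F)+\dim E\ge k+6\sqrt k\quad\Longrightarrow\quad \operatorname{Prob}(F\cap E\ne\{0\})\ge \tfrac12. \tag{2.4}$$

## 3. Slicing algorithm.

We treat two cases together. In the *general case*, $K$ is any cone (1.2) with $p\ge1$. In the *box case*,

$$K=\{d=(w,z)\in\mathbb R^p\times\mathbb R^{n-p}\mid Ad=0,\ w\ge0\}, \tag{3.1}$$

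where $A=\nabla h(y)^T$ has rank $m<n$ and $1\le p\le n$. Upper bounds are reduced to this form by changes of sign. We define

$$N(n,m,p)=\sum_{s=s_0}^{m+1}a(p,s),\qquad s_0=\max\{1,\ m+p-n+1\}. \tag{3.2}$$

By (2.2), $N(n,m,p)=\mathrm{Fib}_{p+3}-2$ whenever $m\ge p-1$ and $n\ge m+p$.

In the general case let $Q$ be the identity and $\ell=0$. In the box case let $Q(w,z)=(0,z)$ and $\ell(w,z)=\sum_i w_i$. In both cases $\ell$ is linear, and

$$\|x\|\le\ell(x)+\|Qx\|,\qquad \ell(x)\le\sqrt p\,\|x\|\qquad\text{for all }x\in K. \tag{3.3}$$

**ALGORITHM 1.** Set $V_0=\ker\nabla h(y)^T\cap L^\perp$ and $j\leftarrow0$.

**Step 1.** *Generators.* Compute the set $G_j$ of extreme directions of $K_j=K\cap V_j$. If $Qg=0$ for all $g\in G_j$, return $G=G_0\cup\dots\cup G_j$.

**Step 2.** *Transversal vector.* Choose signs $\epsilon_g=\pm1$ such that no change of a single sign increases the norm of

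$$u_j=\sum_{g\in G_j,\ Qg\ne0}\epsilon_g\frac{Qg}{\|Qg\|}.$$

**Step 3.** *Slice.* Define $V_{j+1}=\{x\in V_j\mid u_j^TQx=0\}$, set $j\leftarrow j+1$, and go to Step 1.

*Remark.* Step 2 is Bang's device from the plank problem [3]. Expanding the squared norm after a change of sign gives $\epsilon_gu_j^TQg\ge\|Qg\|$. Therefore,

$$|u_j^TQg|\ge\|Qg\|\ \text{ for all } g\in G_j,\qquad \|u_j\|\le|G_j|. \tag{3.4}$$

**THEOREM 3.1.** *Algorithm 1 returns a poll set $G$ for the pointed part $K_0$ with $\kappa(G,K_0)\ge2^{-p^2-1}$. In the general case $|G|\le\mathrm{Fib}_{p+3}-2$. In the box case $|G|\le N(n,m,p)$.*

*Proof.* By (3.4), each slice lowers the dimension of $V_j$ by one. Since $K_0$ is pointed, $\dim V_0\le p$. So the algorithm stops at some index $J\le p$.

The numbers $\sigma_j=p-\dim V_j+1$ are distinct and positive, and $|G_j|\le a(p,\sigma_j)$ by Lemma 2.2. With (2.2), this proves the general bound.

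In the box case $\dim V_0\le\min\{p,n-m\}$, so $\sigma_j\ge s_0$. Moreover, every $V_j$ contains $\ker A\cap\ker Q$, whose dimension is at least $p-m$. Hence $\sigma_j\le m+1$, and $|G|\le N(n,m,p)$.

It remains to bound the cosine measure. Let $x\in K_j$ with $j<J$, and write $x=\sum_{g\in G_j}t_gg$ with $t_g\ge0$. Changing the sign of $u_j$ if necessary, assume that $u_j^TQx\ge0$. Let $x^+$ be the sum of the terms with $u_j^TQg>0$. Since $u_j^TQx^+\ge u_j^TQx$, there is $\lambda\in[0,1]$ such that $\lambda u_j^TQx^+=u_j^TQx$. Then $x'=x-\lambda x^+$ belongs to $K_{j+1}$. By (3.4), the terms of $\lambda x^+$ satisfy

$$\sum\lambda t_g\|Qg\|\le u_j^TQx\le|G_j|\,\|Qx\|.$$

Consequently, $\|Qx'\|\le(1+|G_j|)\|Qx\|$.

Start from any $x\in K_0$, repeat this splitting, and expand the last remainder in $G_J$, on which $Q$ vanishes. We obtain $x=\sum_{g\in G}t_gg$ with $t_g\ge0$ and

$$\sum_{g\in G}t_g\|Qg\|\le\|Qx\|\prod_{j<J}(1+|G_j|)\le2^{p^2}\|x\|.$$

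By (3.3),

$$\sum t_g\le\ell(x)+\sum t_g\|Qg\|\le(\sqrt p+2^{p^2})\|x\|.$$

Lemma 2.1 completes the proof. ∎

By (2.1), the estimate (1.3) now holds with a constant independent of the Jacobian. Thus the angle condition of [4] can always be fulfilled, and no constraint qualification is needed for this.

## 4. Lower bounds.

For $0\le m<p$, let $M$ be the $m\times p$ matrix with entries $M_{ji}=(-1)^i\,i^{\,j-1}$. For an alternating set $S$, define $w^S\in\mathbb R^p$ by

$$w_i^S=\prod_{l\in S\setminus\{i\}}|i-l|^{-1}\ \text{ if } i\in S,\qquad w^S_i=0\ \text{ otherwise}.$$

The following properties are those behind Gale's description of cyclic polytopes [8].

**LEMMA 4.1.** *If $S$ is alternating, then $(Mw^S)_j=0$ for all rows $j\le|S|-1$. If $w$ has at most $k\le m$ nonzero entries and $(Mw)_1=\dots=(Mw)_k=0$, then $w=0$.*

*Proof.* The signs of $\prod_{l\in S\setminus\{i\}}(i-l)$ and of $(-1)^i$ both alternate as $i$ runs through $S$. So $(Mw^S)_j$ is, up to sign, the divided difference of $t^{j-1}$ on the nodes $S$, which vanishes for $j\le|S|-1$. The second assertion is the nonsingularity of Vandermonde matrices. ∎

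We let the rows of $M$ degenerate at different speeds, so that the alternating sets of all admissible sizes become relevant at once. Random poll sets, as used in [10], are allowed.

**THEOREM 4.2.** *Let $0\le m<n$ and $1\le p\le n$. There are a constant $C=C(n,m,p)$ and cones $K_\tau$, $0<\tau\le1$, of the form (3.1) with the following property. Let $G$ be a random poll set for $K_\tau$ such that*

$$\operatorname{Prob}\Big(\max_{g\in G}v^Tg>C\tau\|P_{K_\tau}v\|\Big)\ge\pi\quad\text{for every fixed } v \text{ with } P_{K_\tau}v\ne0. \tag{4.1}$$

*Then the expected number of elements of $G$ outside the lineality space is at least $\pi N(n,m,p)$. In particular, a deterministic poll set with fewer than $N(n,m,p)$ such elements has cosine measure at most $C\tau$.*

*If $n=m+p$, the constraints of $K_\tau$ are linearly independent and $K_\tau$ is simplicial, with $p$ extreme rays.*

*Proof.* If $m\ge p$, use $m-p+1$ equations to fix as many free variables at zero. This changes neither $n-m$ nor (3.2). So we may assume that $m<p$.

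Define $K_\tau$ by $w\ge0$ and

$$(Mw)_j=0\ \ (1\le j<s_0),\qquad (Mw)_j=\tau^{m+1-j}z_j\ \ (s_0\le j\le m). \tag{4.2}$$

This uses $m-s_0+1=\min\{m,n-p\}$ of the free variables, labeled $z_{s_0},\dots,z_m$. The others are unconstrained. The system has rank $m$ because $M$ does. If $n=m+p$, then $s_0=1$ and (4.2) determines $z$ from an arbitrary $w$. This proves the last assertion.

Fix an alternating set $S$ whose size $s$ satisfies $s_0\le s\le m+1$. For $\rho>0$ let

$$v_\rho=(\mathbf 1_S-\rho\,\mathbf 1_{[p]\setminus S},\ 0).$$

Below, $c_1,C_1,C_2$ are positive constants that depend only on $n,m,p$.

By Lemma 4.1, $w^S$ extends to a vector $x^S\in K_\tau$ whose only nonzero free variables are among $z_s,\dots,z_m$. Thus $\|x^S\|\le C_1\tau^{-(m+1-s)}$, and for every $\rho$,

$$\|P_{K_\tau}v_\rho\|\ge\frac{v_\rho^Tx^S}{\|x^S\|}\ge c_1\tau^{m+1-s}. \tag{4.3}$$

Now let $g=(w,z)\in K_\tau$ be a unit vector. If the support of $w$ is not contained in $S$, then $v_\rho^Tg<0$ for all large $\rho$.

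If the support of $w$ is a proper subset of $S$, then $w$ has at most $s-1$ nonzero entries. By (4.2), $|(Mw)_j|\le\tau^{m+2-s}$ for $j\le s-1$. Hence Lemma 4.1 gives

$$v_\rho^Tg=\sum_i w_i\le C_2\tau^{m+2-s}. \tag{4.4}$$

Set $C=C_2/c_1$. By (4.3) and (4.4), if $G$ has no element whose $w$-part has support exactly $S$, the event in (4.1) fails for $v=v_\rho$ and all large $\rho$. Letting $\rho\to\infty$ and using dominated convergence, we see that $G$ has such an element with probability at least $\pi$.

These elements lie outside the lineality space, and they are different for different $S$. Summing over the $N(n,m,p)$ sets $S$ finishes the proof. ∎

Theorems 3.1 and 4.2, with (2.1), answer the question of the introduction.

**COROLLARY 4.3.** *The least number of directions outside the lineality space with which all cones (3.1) admit poll sets of cosine measure uniformly bounded away from zero is $N(n,m,p)$. For the class of all pointed cones (1.2) with $p$ inequalities, and also for the class of simplicial cones of dimension $p$, the least number is $\mathrm{Fib}_{p+3}-2$.*

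For one equality and $n>p$ the number is $p+\lfloor p^2/4\rfloor$. For fixed $m$ it grows like $p^{m+1}/(2^m(m+1)!)$.

The constant in Theorem 4.2 comes from Vandermonde matrices and is large. The next example shows that exponentially many directions are needed under moderate ill-conditioning too.

**PROPOSITION 4.4.** *Let $q\ge2$ and $0<\tau\le1$. For $w\in\mathbb R^{3q}$ put $W_j=w_{3j-2}+w_{3j-1}+w_{3j}$, and consider the simplicial cone*

$$K=\{(w,z)\in\mathbb R^{3q}\times\mathbb R^{q-1}\mid w\ge0,\ W_j-W_{j+1}=\tau z_j,\ j=1,\dots,q-1\}.$$

*Its $3q$ extreme directions have cosine measure at least $\tau/(3\sqrt q)$. Every poll set with fewer than $3^q$ elements has cosine measure at most $q\tau$.*

*Proof.* The generator whose $w$-part is a coordinate vector has norm at most $\sqrt3/\tau$, and $\sum w_i\le\sqrt{3q}\,\|w\|$. Lemma 2.1 gives the first assertion.

If $|G|<3^q$, some set $S$ with one index in each triple is not the support of the $w$-part of any element of $G$. Take $v_\rho$ as above. Since $(\mathbf 1_S,0)\in K$, we have $\|P_Kv_\rho\|\ge\sqrt q$. For large $\rho$, any $g\in G$ with $v_\rho^Tg>0$ has its $w$-part supported on a proper subset of $S$. Then some $W_j$ vanishes, so every $W_l$ is at most $\tau\|z\|_1\le\tau\sqrt q$. Therefore $v_\rho^Tg\le\tau q^{3/2}$. ∎

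## 5. Dimension-free cosine measure.

The constant $2^{-p^2-1}$ of Theorem 3.1 is uniform but very small. One direction on each face gives a much better one, equal to that of the coordinate directions of an orthant.

**PROPOSITION 5.1.** *Every nonzero pointed cone (1.2) has a poll set with fewer than $2^p$ elements and cosine measure at least $1/\sqrt{\dim K}$.*

*Proof.* For each nonzero face $F$, take the point of least norm in the convex hull of its extreme directions. It is nonzero because $F$ is pointed. Its normalization $g_F$ satisfies $g_F^Tx\ge0$ for all $x\in F$.

Given $x\in F$, let $t$ be the largest number such that $x'=x-tg_F\in F$. Then $x'$ lies in a proper face of $F$, and $\|x\|^2\ge t^2+\|x'\|^2$. After at most $\dim K$ such steps, $x$ is written as a nonnegative combination of the vectors $g_F$ whose squared coefficients add up to at most $\|x\|^2$. The Cauchy–Schwarz inequality and Lemma 2.1 give the result. ∎

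One might expect a good constant to require $2^p$ directions rather than $\varphi^p$. We now show that most faces can be omitted.

**THEOREM 5.2.** *For every $\eta>0$ there are $c_\eta,C_\eta>0$ such that every pointed cone (1.2), for any $n$, $m$, and $p$, has a poll set $G$ with*

$$|G|\le C_\eta(\varphi+\eta)^p\qquad\text{and}\qquad\kappa(G,K)\ge c_\eta.$$

*The number $\varphi$ cannot be replaced by a smaller one.*

Fix $\delta\in(0,1/20)$, and put $b=\lceil\max\{\delta p,6\sqrt p\}\rceil$ and $\Lambda=2/\delta$. Recall that $\dim K\le p$. We say that a nonzero face $F$ is *wide* if

$$\operatorname{sd}(F)>\dim F-4b.$$

The first lemma shows that the other faces can be avoided. The second shows that wide faces are scarce. It counts faces by random sections, an idea that goes back to Grünbaum [11].

**LEMMA 5.3.** *If a nonzero face $F$ is not wide, every $x\in F$ is a convex combination of points of norm at most $\Lambda\|x\|$ that lie on faces of dimension at most $\dim F-b$.*

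*Proof.* Identify $\operatorname{span}F$ with $\mathbb R^k$, where $k>4b$. Let $R$ be a $(k-b)\times k$ Gaussian matrix. By (2.3),

$$\mathbb E\min_{y\in F,\ \|y\|=1}\|Ry\|\ge\sqrt{k-b-1}-\sqrt{k-4b}\ge\frac b{\sqrt k}\ge\frac b{2k}\,\mathbb E\|R\|.$$

Since $b/(2k)\ge1/\Lambda$, some $R$ of full rank satisfies $\|Ry\|\ge\|R\|\|y\|/\Lambda$ on $F$. Its kernel $E$ has dimension $b$, and $\|y\|\le\Lambda\operatorname{dist}(y,E)$ for all $y\in F$.

It follows that $(x+E)\cap F$ is a polytope contained in the ball of radius $\Lambda\|x\|$. If a vertex of this polytope lies in the relative interior of the face $F'$, then $E\cap\operatorname{span}F'=\{0\}$, so $\dim F'\le k-b$. The point $x$ is a convex combination of these vertices. ∎

**LEMMA 5.4.** *For each $k$, there are at most $2B$ wide faces of dimension $k$, where $B=\mathrm{Fib}_{p+3}\sum_{i<5b}\binom pi$.*

*Proof.* By Lemma 2.2, the intersection of $K$ with any subspace has at most $B$ nonzero faces of dimension at most $5b$. This settles the case $k\le5b$.

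For $k>5b$, let $H$ be a uniformly random subspace of codimension $k-5b$ in $\operatorname{span}K$. If $F$ is a wide face of dimension $k$, then $H\cap\operatorname{span}F$ is a uniformly random subspace of $\operatorname{span}F$ of dimension $5b$. Since $\operatorname{sd}(F)+5b>k+6\sqrt k$, (2.4) shows that $F\cap H\ne\{0\}$ with probability at least $1/2$. In that event, $F\cap H$ is a nonzero face of $K\cap H$ of dimension at most $5b$.

Let us check that, almost surely, different faces $F$ give different nonzero faces $F\cap H$. By general position, every face $F'$ satisfies either $H\cap\operatorname{span}F'=\{0\}$ or $H+\operatorname{span}F'=\operatorname{span}K$. Take $0\ne y\in F\cap H$, and let $F'\subseteq F$ be the face that contains $y$ in its relative interior. Write a relative interior point $x$ of $F$ as $x=x_H+u$, with $x_H\in H$ and $u\in\operatorname{span}F'$. For large $\rho$, the point

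$$x_H+\rho y=x+(\rho y-u)$$

lies in $H$ and in the relative interior of $F$. So $F$ is the smallest face of $K$ containing $F\cap H$.

Therefore $H$ meets at most $B$ wide faces of dimension $k$ nontrivially. Taking expectations proves the lemma. ∎

*Proof of Theorem 5.2.* In each wide face $F$, choose a maximal set $G_F$ of unit vectors whose pairwise inner products are at most $\delta$. Let $G$ be the union of these sets.

We first bound $|G_F|$ by a cap-packing argument of Rankin's type [17]. Let $k=\dim F$. If $t$ elements of $G_F$ have inner product at least $\sqrt{2\delta}$ with one unit vector, the norm of their sum lies between $t\sqrt{2\delta}$ and $\sqrt{t+\delta t^2}$. Hence $t\le1/\delta$. A cap $\{u\mid g^Tu\ge\sqrt{2\delta}\}$ of the unit sphere of $\operatorname{span}F$ has at least the area of its base, so its normalized measure is at least $(1-2\delta)^{k/2}/(2k)$. Thus $|G_F|\le(2k/\delta)(1-2\delta)^{-k/2}$.

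By Lemma 5.4,

$$|G|\le\frac{4p^2}{\delta}\,(1-2\delta)^{-p/2}\,\mathrm{Fib}_{p+3}\sum_{i<5b}\binom pi.$$

As $p\to\infty$, the $p$th root of the right-hand side tends to $\varphi\,(1-2\delta)^{-1/2}\,2^{\mathcal H(5\delta)}$, where $\mathcal H$ is the binary entropy. Choose $\delta$ so that this limit is smaller than $\varphi+\eta$. The bound on $|G|$ follows.

Now let $P_Kv\ne0$, and let $F$ maximize

$$\Psi(F)=\|P_Fv\|\,(2\Lambda)^{-\dim F/b}$$

over the faces of $K$. Put $x=P_Fv$. Since $\Psi(F)\ge\Psi(K)$ and $p/b\le1/\delta$,

$$\|x\|\ge(2\Lambda)^{-1/\delta}\|P_Kv\|>0. \tag{5.1}$$

If $x$ belonged to a proper face of $F$, that face would have a larger value of $\Psi$. So $x$ is in the relative interior of $F$, and $v-x$ is orthogonal to $\operatorname{span}F$.

Suppose that $F$ is not wide. By Lemma 5.3, there is a point $y$ on a face $F'$ with $\dim F'\le\dim F-b$ such that $\|y\|\le\Lambda\|x\|$ and $v^Ty\ge v^Tx=\|x\|^2$. Then $\|P_{F'}v\|\ge\|x\|/\Lambda$. This gives $\Psi(F')\ge2\Psi(F)$, a contradiction.

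Thus $F$ is wide. By the maximality of $G_F$, some $g\in G_F$ satisfies $v^Tg=x^Tg>\delta\|x\|$. By (5.1),

$$\kappa(G,K)\ge\delta\,(\delta/4)^{1/\delta}.$$

The last assertion of the theorem follows from Corollary 4.3. ∎

## 6. Convergence.

Section 4 shows that small poll sets lose the uniformity of (1.3). We now show that they may also lose convergence to KKT points.

In Algorithm 1 of [4], the restoration phase may return any $y^k\in\Omega$ such that

$$\|h(y^k)\|\le r\|h(x^k)\|,\qquad\|y^k-x^k\|\le\beta\|h(x^k)\|. \tag{6.1}$$

GSS is then started at $y^k$ with $\mu\ge\gamma>0$, and it stops when its step falls below $\Delta_k$. We assume that its activity tolerance is smaller than $1/2$.

**THEOREM 6.1.** *Let $0\le m<p$, $r\in(0,1)$, $\beta\ge1$, $\gamma>0$, and $\{\Delta_k\}\subset(0,1]$ be given. Assume that the set $G(K)$ of directions tried by GSS depends only on the cone $K$, and that $|G(K)|<a(p,m+1)$ for all simplicial cones of dimension $p$. Then there are $c\in\mathbb R^p$, an initial point, and restoration steps satisfying (6.1) for which the IR method, applied to*

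$$\text{Minimize } c^Tw\quad\text{subject to}\quad Mw-\tau z=0,\quad\tau=0,\quad(w,z,\tau)\in[0,1]^p\times[-1,1]^{m+1},$$

*converges to the origin. The origin satisfies the Mangasarian–Fromovitz condition and is not a KKT point. The active gradients are linearly independent at every iterate.*

*Proof.* At $(0,0,\tau)$, with $0<\tau\le1/2$, the active gradients are linearly independent, and (1.2) is the simplicial cone

$$K(\tau)=\{(w,z,0)\mid w\ge0,\ Mw=\tau z\}.$$

Choose a sequence of values $\tau\to0$ along which the sets $G(K(\tau))$ have a fixed size and converge element by element. The $w$-parts of the limits belong to $\{w\ge0\mid Mw=0\}$.

By Lemma 4.1, the vectors $w^S$, with $S$ alternating of size $m+1$, belong to this cone and have minimal supports. They therefore span $a(p,m+1)$ different extreme rays. So one of them, $w^S$, is not a nonnegative combination of the limits. By Farkas' lemma, there is $c$ such that $c^Tw^S<0$ and $c^Tw\ge0$ for all the limits.

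Extract a subsequence $\{\tau_k\}\subset(0,1/2]$ such that $\tau_{k+1}\le r\tau_k$ and

$$c^Tw\ge-\gamma\Delta_k\quad\text{for all }(w,z,0)\in G(K(\tau_{k+1})).$$

Let $x^0=(0,0,\tau_0)$. If $x^k=(0,0,\tau_k)$, then $y^k=(0,0,\tau_{k+1})$ satisfies (6.1). For every poll direction $g=(w,z,0)$ and every $t\ge\Delta_k$,

$$\tilde f(y^k+tg)-\tilde f(y^k)=t\,c^Tw+\mu t^2\ge\gamma t(t-\Delta_k)\ge0.$$

So all polls fail, and GSS returns the null step. This step passes the merit function test by [4, (4.2)]. Hence $x^{k+1}=y^k$, and $x^k\to0$.

At the origin the Jacobian of the equalities has full rank. The direction $(w^{[p]},0,0)$ is tangent and strictly satisfies the active bounds, so the Mangasarian–Fromovitz condition holds. Finally, $(w^S,0,0)$ is a feasible descent direction, so the origin is not a KKT point. ∎

By (2.2), some $m<p$ has $a(p,m+1)\ge(\mathrm{Fib}_{p+3}-2)/p$. This gives the statement in the abstract. Theorem 6.1 does not contradict [4, Theorem 4.2], whose directions are assumed to satisfy the angle condition. It shows that this assumption cannot be dropped, even under a constraint qualification stronger than the one used there.

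## 7. Final remarks.

The uniform angle condition of derivative-free IR can always be satisfied, and its worst-case cost is exactly $\mathrm{Fib}_{p+3}-2$ directions outside the lineality space. For a box and a fixed number of equalities, the cost is polynomial in the number of almost active bounds. Random polls that succeed with probability $\pi$ still need a fraction $\pi$ of these directions on average.

The lower bounds concern directions that are selected before the objective function is observed. They do not apply to methods that build directions from function values. Interpolation at $n+1$ feasible points, as in [12], already gives accurate linear models on convex sets with nonempty interior. The results therefore support the use of model steps in the optimization phase of IR near degenerate points.

Theorem 5.2 is an existence result, and we make no claim about computing its poll sets efficiently. We have not determined the best cosine measure attainable with exactly $\mathrm{Fib}_{p+3}-2$ directions.
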